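# A SHORT PROOF OF THE ORACLE INEQUALITY FOR ROBUST REGRESSION WITH A SOFT THRESHOLDING TYPE PENALTY

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the oracle inequality of Loubes and van de Geer for regression with a convex Lipschitz loss and an $\ell_1$-penalty. The symmetrization and contraction inequalities, concentration of suprema and the peeling device are not needed. The argument rests instead on the fact that a fitted value is a monotone function of the corresponding response. Least absolute deviations serves as an example.

## 1. Introduction

Let $n\ge2$ independent real responses

$$Y_i=\theta_0(z_i)+W_i,\quad i=1,\ldots,n, \tag{1.1}$$

be observed at fixed points $z_1,\ldots,z_n$. The fit is measured by a convex function $\gamma:\mathbf R\to\mathbf R$ with

$$|\gamma(x)-\gamma(x')|\le|x-x'|,\quad x,x'\in\mathbf R. \tag{1.2}$$

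The expected loss $\Gamma_i(b)=\mathbf E\gamma(Y_i-b)$ is supposed finite, and the target $\theta_0(z_i)$ is its minimizer. We identify a function $\theta$ with its values at $z_1,\ldots,z_n$, and write its empirical risk, its risk and their difference as

$$R_n(\theta)=\frac1n\sum_{i=1}^n\gamma(Y_i-\theta(z_i)),\qquad R(\theta)=\frac1n\sum_{i=1}^n\Gamma_i(\theta(z_i)),\qquad \nu_n=R-R_n .$$

Put $\|\theta\|_{Q_n}^2=\frac1n\sum_i\theta^2(z_i)$, and fix a basis $\psi_1,\ldots,\psi_n$ that is orthonormal for this norm. The *soft thresholding type penalty* of $\theta=\sum_j\alpha_j\psi_j$ is $I_n(\theta)=\sum_j|\alpha_j|$. Given a class $\Theta$, convex or not, the estimator is any solution

$$\hat\theta_n\in\arg\min_{\theta\in\Theta}\left[R_n(\theta)+\lambda_n^2I_n(\theta)\right]. \tag{1.3}$$

The main theorem of LOUBES and VAN DE GEER (2002, Theorem 3.1) says that, for $\lambda_n^2$ of order $\sqrt{\log n/n}$, this estimator balances approximation error against sparsity, outside an event whose probability is a negative power of $n$. Their proof bounds the mean of a supremum of $\nu_n$ by symmetrization, the contraction principle of LEDOUX and TALAGRAND (1991), and a maximal inequality. It then applies a concentration inequality of MASSART (2000), and peels over the values of $I_n$.

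Later work has shortened this route. VAN DE GEER (2007, 2008) replaces peeling by a convexity argument and dispenses with a uniform bound on $\Theta$. See also BÜHLMANN and VAN DE GEER (2011), VAN DE GEER (2012, Theorem 2.2 and Remark 2.2) and, for general norms, CHINOT, LECUÉ and LERASLE (2020). This leads to the simplest earlier proof known to us, which still needs the symmetrization, contraction and concentration theorems. For constrained quantile regression, MADRID PADILLA and CHATTERJEE (2022) keep the first two and use Markov's inequality in place of the third. That yields rates in probability, but not a polynomially small exceptional probability at the same rate.

We use none of the three theorems. Represent $Y_i$ as a nondecreasing function of a variable $U_i$ that is uniform on $(-1,1)$. A function $\bar\theta$ that minimizes $R_n$ plus a nonrandom term, with ties broken in a fixed order, has $\bar\theta(z_i)$ nondecreasing in $U_i$. A three-line calculation then gives

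$$\mathbf E\,\nu_n(\bar\theta)\le\frac2n\sum_{i=1}^n\mathbf E\,U_i\bar\theta(z_i). \tag{1.4}$$

Thus only a linear problem with uniform noise remains. By keeping the penalty inside the supremum, we reduce that problem to soft thresholding of pure noise. The resulting mean is polynomially small, so Markov's inequality gives the theorem in full. The constants improve as well, and two hypotheses turn out to be unnecessary.

We know of no earlier use of (1.4) for this purpose, but its ingredients are classical. Resampling one observation is the basic device of algorithmic stability (BOUSQUET and ELISSEEFF (2002)). The monotonicity is an elementary case of comparative statics (TOPKIS (1978)). The expression of Gini's mean difference as a covariance with ranks is in STUART (1954) and LERMAN and YITZHAKI (1984). A negative term inside the supremum is used in the offset complexities of LIANG, RAKHLIN and SRIDHARAN (2015). The deterministic part of our proof, which shrinks the estimator towards the oracle and splits the penalty, follows LOUBES and VAN DE GEER (2002) and VAN DE GEER (2007).

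Section 2 treats the linear problem. Section 3 states and proves the theorem, and Section 4 applies it to least absolute deviations. No result from the works above is assumed.

## 2. Soft thresholding of uniform noise

Let $U_1,\ldots,U_n$ be independent and uniform on $(-1,1)$, and put

$$\xi_n(\theta)=\frac2n\sum_{i=1}^nU_i\theta(z_i),\qquad V_j=\xi_n(\psi_j).$$

The following calculation is of the kind familiar from DONOHO and JOHNSTONE (1994).

**Lemma 2.1.** *For all $r>0$ and $\lambda_n>0$,*

$$\mathbf E\sup_{\|\theta\|_{Q_n}\le r}\left[\xi_n(\theta)-\lambda_n^2I_n(\theta)\right]\le\frac r{\lambda_n^2}\exp\left[-\frac{3n\lambda_n^4}8\right].$$

**Proof.** On the ball every coefficient satisfies $|\alpha_j|\le r$, so

$$\xi_n(\theta)-\lambda_n^2I_n(\theta)\le\sum_{j=1}^n|\alpha_j|(|V_j|-\lambda_n^2)\le r\sum_{j=1}^n(|V_j|-\lambda_n^2)_+ .$$

Comparing power series shows that $\mathbf Ee^{sU_i}=\sinh(s)/s\le e^{s^2/6}$. Since $\sum_i\psi_j^2(z_i)=n$, it follows that $\mathbf Ee^{\pm sV_j}\le e^{2s^2/(3n)}$. For $s>0$ we have $x_+\le e^{sx}/(es)$, and hence

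$$\mathbf E(|V_j|-\lambda_n^2)_+\le\frac2{es}\exp\left[\frac{2s^2}{3n}-s\lambda_n^2\right].$$

Take $s=3n\lambda_n^2/4$, use $3e>8$, and sum over $j$. $\square$

## 3. The oracle inequality for robust estimators

Fix a nonrandom $\theta_*=\sum_j\alpha_{j,*}\psi_j\in\Theta$ and numbers $\epsilon,t_0\in(0,1]$. The two conditions of the theorem are

$$R(\theta_*)-R(\theta_0)\le\|\theta_*-\theta_0\|_{Q_n}^2/\epsilon \tag{3.1}$$

and, with $\theta_t=t\theta+(1-t)\theta_*$,

$$R(\theta_t)-R(\theta_0)\ge\epsilon\|\theta_t-\theta_0\|_{Q_n}^2\quad\text{for all }\theta\in\Theta,\ 0\le t\le t_0. \tag{3.2}$$

These are conditions (3.3) and (3.4) of LOUBES and VAN DE GEER (2002). For an arbitrary set $\mathcal J_n\subset\{1,\ldots,n\}$, write

$$N_n=|\mathcal J_n|,\qquad M_n=\sum_{j\notin\mathcal J_n}|\alpha_{j,*}|,\qquad \delta_n^2=\|\theta_*-\theta_0\|_{Q_n}^2+\lambda_n^4N_n+\lambda_n^2M_n+\frac1n .$$

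The data enter the proof through the single random variable

$$Z(r)=\sup_{\|\theta-\theta_*\|_{Q_n}\le r}\left[\nu_n(\theta)-\nu_n(\theta_*)-\lambda_n^2I_n(\theta-\theta_*)\right]. \tag{3.3}$$

It is nonnegative, because $\theta=\theta_*$ is allowed. Lemma 3.4 below shows that its mean obeys the bound of Lemma 2.1.

**Theorem 3.1.** *Under (3.1) and (3.2), for every $\lambda_n^2\ge2\sqrt{\log n/n}$,*

$$\mathbf P\left(\|\hat\theta_n-\theta_0\|_{Q_n}\ge\frac{5\delta_n}{\epsilon t_0}\right)\le n\exp\left[-\frac{3n\lambda_n^4}8\right]\le\frac1{\sqrt n}.$$

**Proof.** Set $r=4\delta_n/\epsilon$ and $d=\|\theta_*-\theta_0\|_{Q_n}$. We show that the event in question forces $Z(r)\ge r/\sqrt n$.

On this event $\|\hat\theta_n-\theta_*\|_{Q_n}\ge r/t_0$, because $d\le\delta_n$. Thus $t=r/\|\hat\theta_n-\theta_*\|_{Q_n}$ is at most $t_0$, and

$$\tilde\theta=t\hat\theta_n+(1-t)\theta_*=\sum_{j=1}^n\tilde\alpha_j\psi_j$$

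lies at distance $r$ from $\theta_*$. The convex function $R_n+\lambda_n^2I_n$ is no larger at $\hat\theta_n$ than at $\theta_*$, so it is no larger at $\tilde\theta$ than at $\theta_*$. Since $R=R_n+\nu_n$, this gives

$$R(\tilde\theta)-R(\theta_*)\le Z(r)+\lambda_n^2\left[I_n(\tilde\theta-\theta_*)+I_n(\theta_*)-I_n(\tilde\theta)\right].$$

By the triangle inequality, coordinate $j$ contributes at most $2|\tilde\alpha_j-\alpha_{j,*}|$ to the bracket, and also at most $2|\alpha_{j,*}|$. Use the first bound and Cauchy–Schwarz on $\mathcal J_n$, and the second bound elsewhere. The bracket is then at most $2r\sqrt{N_n}+2M_n$.

On the other hand, (3.1) and (3.2) give

$$R(\tilde\theta)-R(\theta_*)\ge\epsilon(r-d)^2-d^2/\epsilon\ge\epsilon r^2-2rd-d^2/\epsilon .$$

Combining the two estimates, and applying Cauchy–Schwarz with $2^2+2^2+1^2=3^2$, we get

$$\begin{aligned}Z(r)-\frac r{\sqrt n}&\ge\epsilon r^2-r\left(2d+2\lambda_n^2\sqrt{N_n}+\frac1{\sqrt n}\right)-\left(\frac{d^2}\epsilon+2\lambda_n^2M_n\right)\\&\ge\epsilon r^2-3r\delta_n-\frac{2\delta_n^2}\epsilon=\frac{2\delta_n^2}\epsilon>0 .\end{aligned}$$

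Finally, Markov's inequality and Lemma 3.4 yield

$$\mathbf P\left(Z(r)\ge\frac r{\sqrt n}\right)\le\frac{\sqrt n}{\lambda_n^2}\exp\left[-\frac{3n\lambda_n^4}8\right].$$

Both stated bounds follow, because $n\lambda_n^4\ge4\log n\ge1$. $\square$

**Corollary 3.2** (LOUBES and VAN DE GEER (2002, Theorem 3.1))**.** *Assume (3.1) and (3.2), and let $\eta=\epsilon t_0/32$ and $c\ge2$. If $\lambda_n^2\ge c\sqrt{\log n/n}$, then*

$$\mathbf P\left(\|\hat\theta_n-\theta_0\|_{Q_n}^2\ge\frac1{\eta^2}\Big(\|\theta_*-\theta_0\|_{Q_n}^2+\lambda_n^4N_n+\lambda_n^2M_n+\frac1n\Big)\right)\le c\exp\left[-\frac{\log n}{c^2}\right].$$

This is immediate from $5\le32$ and $n^{-1/2}\le cn^{-1/c^2}$. The original has an unspecified universal constant $c$. It also assumes that $\Theta$ is uniformly bounded and that $\delta_n^2-1/n\le\eta^2$, and we have used neither assumption.

It remains to bound the mean of $Z(r)$. The next lemma replaces $\nu_n$ by the linear process $\xi_n$.

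**Lemma 3.3.** *Let $T$ be a finite nonempty set of functions, and let $p:T\to\mathbf R$ be nonrandom. Then*

$$\mathbf E\max_{\theta\in T}\left[\nu_n(\theta)-p(\theta)\right]\le\mathbf E\max_{\theta\in T}\left[\xi_n(\theta)-p(\theta)\right].$$

**Proof.** The left side depends only on the law of the data. We may therefore take $Y_i=F_i^{-1}((1+U_i)/2)$, where $F_i^{-1}$ is the quantile function of $Y_i$. Number the elements of $T$, and let $\bar\theta$ be the first one that maximizes $\nu_n-p$. Fix $i$, condition on $(U_k)_{k\ne i}$, and write $\bar\theta(z_i)=g(U_i)$.

The function $g$ is nondecreasing. Indeed, let $\theta,\theta'\in T$ have $\theta(z_i)>\theta'(z_i)$. The difference $(\nu_n-p)(\theta)-(\nu_n-p)(\theta')$ equals a term free of $U_i$ plus

$$\frac1n\left[\gamma(Y_i-\theta'(z_i))-\gamma(Y_i-\theta(z_i))\right].$$

By convexity of $\gamma$, this is nondecreasing in $Y_i$, and hence in $U_i$. So if $\theta$ is preferred to $\theta'$ at some value of $U_i$, either strictly or by the tie-breaking rule, it is preferred at all larger values. Raising $U_i$ thus cannot lower $\bar\theta(z_i)$.

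Now let $U_i'$ be an independent copy of $U_i$. The variable $g(U_i')$ has the law of $g(U_i)$ and is independent of $Y_i$, so $\mathbf E\Gamma_i(g(U_i))=\mathbf E\gamma(Y_i-g(U_i'))$. By (1.2) and the monotonicity of $g$,

$$\begin{aligned}\mathbf E\left[\Gamma_i(g(U_i))-\gamma(Y_i-g(U_i))\right]&\le\mathbf E\,|g(U_i)-g(U_i')|\\&=\mathbf E\left[(g(U_i)-g(U_i'))\operatorname{sign}(U_i-U_i')\right]\\&=2\,\mathbf E\left[U_i\,g(U_i)\right].\end{aligned}$$

The last step uses the symmetry between $U_i$ and $U_i'$, together with $\mathbf E\operatorname{sign}(u-U_i')=u$ for $|u|<1$.

Integrating over $(U_k)_{k\ne i}$ and averaging over $i$ gives $\mathbf E\nu_n(\bar\theta)\le\mathbf E\xi_n(\bar\theta)$, which is (1.4). Subtract $\mathbf Ep(\bar\theta)$ from both sides, and bound $(\xi_n-p)(\bar\theta)$ by the maximum over $T$. $\square$

**Lemma 3.4.** *For all $r>0$ and $\lambda_n>0$,*

$$\mathbf EZ(r)\le\frac r{\lambda_n^2}\exp\left[-\frac{3n\lambda_n^4}8\right].$$

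**Proof.** Choose finite subsets $T_1\subset T_2\subset\cdots$ of the ball in (3.3), containing $\theta_*$ and with dense union. Let $Z_k$ be the maximum over $T_k$ of the bracket in (3.3). Apply Lemma 3.3 with $p(\theta)=\lambda_n^2I_n(\theta-\theta_*)$. Since $\xi_n$ is linear and $\mathbf E\nu_n(\theta_*)=\mathbf E\xi_n(\theta_*)=0$, we obtain

$$\mathbf EZ_k\le\mathbf E\max_{\theta\in T_k}\left[\xi_n(\theta-\theta_*)-\lambda_n^2I_n(\theta-\theta_*)\right].$$

Lemma 2.1 bounds the right side. By continuity $0\le Z_k\uparrow Z(r)$, and monotone convergence finishes the proof. $\square$

The proof of Theorem 3.1 is now complete. Its exceptional event $\{Z(r)\ge r/\sqrt n\}$ does not involve $\hat\theta_n$, so the conclusion holds for all solutions of (1.3) simultaneously.

**Remark 3.1.** The factor 2 in $\xi_n$ cannot be lowered in Lemma 3.3, a statement in which $\theta_0$ plays no role. Take $\gamma(x)=|x|$ and $p=0$, let the $Y_i$ be fair random signs, and let $T$ consist of all functions with values $\pm1$. Both sides then equal 1. Unlike the contraction principle, our argument needs $\gamma$ to be convex, but the theorem assumes this in any case.

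## 4. An illustration: least absolute deviations with roughness $\rho$

We recover, with explicit constants, the adaptive rate obtained by LOUBES and VAN DE GEER (2002, Sections 4 and 5). Let $\gamma(x)=|x|$. Assume that each $W_i$ has median zero and a density that is at least $\kappa>0$ on $[-\kappa,\kappa]$, which forces $\kappa<1$. Assume also that $\theta_0\in\Theta$ and that all functions in $\Theta$ are bounded in absolute value by $K$. Put $t_0=\min(1,\kappa/(2K))$.

**Lemma 4.1.** *Let $\theta_0=\sum_j\alpha_{j,0}\psi_j$ satisfy $\sum_j|\alpha_{j,0}|^\rho\le1$ for some $0<\rho\le1$, and take $\lambda_n^2=2\sqrt{\log n/n}$. With probability at least $1-n^{-1/2}$,*

$$\|\hat\theta_n-\theta_0\|_{Q_n}^2\le\frac{25}{\kappa^2t_0^2}\left[\left(\frac{4\log n}n\right)^{\frac{2-\rho}2}+\frac1n\right].$$

**Proof.** Choose $\theta_*=\theta_0$, so that (3.1) holds. For $|b|\le\kappa$,

$$\mathbf E\left(|W_i-b|-|W_i|\right)=\int_0^b\left(2\mathbf P(W_i\le s)-1\right)ds\ge\kappa b^2 .$$

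As $|\theta_t(z_i)-\theta_0(z_i)|\le2Kt_0\le\kappa$ for $t\le t_0$, condition (3.2) holds with $\epsilon=\kappa$. With $\mathcal J_n=\{j:|\alpha_{j,0}|>\lambda_n^2\}$, we have

$$\lambda_n^4N_n+\lambda_n^2M_n=\lambda_n^2\sum_{j=1}^n\min(\lambda_n^2,|\alpha_{j,0}|)\le\lambda_n^{2(2-\rho)}\sum_{j=1}^n|\alpha_{j,0}|^\rho\le\lambda_n^{2(2-\rho)} .$$

Now apply Theorem 3.1. $\square$
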